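# Hiding Functions by Clipping: A Short Proof of an MMSE Bound for Information-Theoretic Security

Claude

*Autonomous unpublished manuscript*

## Abstract

Calmon, Médard, Varia, Duffy, Christiansen and Zeger proved an explicit lower bound on the minimum mean-squared error (MMSE) of estimating a unit-norm function of a hidden variable. The bound depends on the correlations of that function with finitely many orthonormal reference functions, and on how well each of these can be estimated. Their proof reduces the problem to a convex program and solves it with a primal-dual pair. We give a shorter proof under the same hypotheses: clip the coefficients of the target function and apply the triangle inequality. The same inequality yields the closed form of the bound, its refinement for orthogonal estimates, and its version for one-bit functions. For uniformly distributed plaintext bits, we also recover the passage from symbol secrecy to function secrecy, with one misstated parameter corrected.

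## 1 Introduction

A cipher whose key has less entropy than the plaintext cannot be perfectly secret [2]. It may still conceal particular functions of the plaintext, even from an adversary with unlimited computing power. A designer can usually verify this for a limited family of functions, such as parities of a few bits, and would like to know what follows for the others.

Calmon *et al.* [1] answered this question in terms of mean-squared error. Let $X$ be hidden and $Y$ observed. Suppose that the functions $\phi_1,\dots,\phi_m$ of $X$ are orthonormal, and that estimating $\phi_i(X)$ from $Y$ incurs error at least $1-\lambda_i^2$. Then a unit-norm function having correlation $\rho_i$ with $\phi_i$ incurs error at least $1-B^2$, where $B$ is an explicit function of the $\rho_i$ and $\lambda_i$.

This is Theorem 4 of [1], with $B$ evaluated in Lemma 3 there. It underlies that paper's passage from symbols to functions, and we take it as the main theorem. The existing proof and ours are outlined next.

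### 1.1 Duality Approach

The proof in [1] has two stages. The first writes the norm of a conditional expectation as a maximum over test functions of $Y$, and transfers each test function to $X$ by the adjoint operator. Bessel's inequality then places its coefficients in the intersection of a ball and a box.

The second stage maximizes a linear function over that intersection. It introduces a dual program, proposes a feasible point for each program, and computes both objective values to see that they agree.

### 1.2 Clipping Approach

The norm of the conditional expectation of $\sum_i v_i\phi_i(X)$ has two obvious upper bounds. It is at most $\|\mathbf v\|_2$ by contraction, and at most $\sum_i |v_i|\lambda_i$ by the triangle inequality.

We scale the coefficients of the target and clip them at the levels $\lambda_i$. The first bound is applied to the clipped part and the second to the excess. When the scale makes the clipped part a unit vector, the two bounds add up to exactly the required value. This calculation, inequality (1) below, replaces both stages.

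### 1.3 Related work

The paper [1] builds on the conference paper [3]. Wang *et al.* [4, Section 5] later presented the bound in a privacy setting, again by way of an auxiliary lemma. We know of no proof outside this line of work.

Our ingredients are familiar. Splitting a vector into a part measured in $\ell_1$ and a part measured in $\ell_2$ is the idea of the $K$-functional in interpolation theory; see Holmstedt [5], and Montgomery-Smith [6] for its use with Rademacher sums. Raising a level until a budget is exhausted is water-filling [7]. The clipped vector itself is the primal optimizer in the appendix of [1]. Our contribution is to use that vector to decompose the target function directly.

A separate part of [1] determines the rate list function of a memoryless source. For completeness, the Appendix proves that result too. We claim no novelty there: Schieler and Cuff [8] divide the typical set into bins, and Shkel and Verdú [9] treat source coding with lists in the single-shot setting.

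### 1.4 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vectors are bold, $\mathbf e_i$ is a standard basis vector, and vector inequalities are coordinatewise. A superscript $\mathcal J$ restricts a vector to the coordinates in $\mathcal J$. Logarithms have base 2. The binary entropy function is $h_b$, and $h_b^{-1}$ is the inverse of its restriction to $[0,1/2]$.

A map $N:\mathbb R^d\to\mathbb R$ is *sublinear* if $N(\mathbf u+\mathbf v)\le N(\mathbf u)+N(\mathbf v)$ and $N(s\mathbf v)=sN(\mathbf v)$ for $s\ge0$. Seminorms and linear functionals are examples.

### 1.5 Estimation and threat model

The adversary knows the joint distribution of $X$ and $Y$, observes $Y$, and may use any estimator. For a real random variable $U$, let $\|U\|_2=\sqrt{\mathbb E[U^2]}$. We identify a function $f$ with the random variable $f(X)$ and put $Tf=\mathbb E[f(X)\mid Y]$. Since conditional expectation is an orthogonal projection,

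$$
\|Tf\|_2\le\|f\|_2,\qquad \mathsf{mmse}(f(X)\mid Y)=\|f\|_2^2-\|Tf\|_2^2 .
$$

The main proof uses only these two facts and the linearity of $T$.

### 1.6 Organization of the paper

Section 2 proves the clipping inequality. Section 3 deduces the main theorem, followed by its refinement and an example attaining it. Section 4 treats predicates and symbol secrecy. Section 5 compares the two proofs, and Section 6 concludes.

## 2 Clipping

In this section we define the clipped vector and prove the inequality on which the later results rest. Fix $\mathbf a\in(0,\infty)^d$ and $\mathbf b\in[0,1]^d$. For $s\ge0$, let

$$
y_i(s)\triangleq\min\{sa_i,\,b_i\}.
$$

As $s$ runs from $0$ to $\max_i b_i/a_i$, the norm $\|\mathbf y(s)\|_2$ increases continuously and strictly from $0$ to $\|\mathbf b\|_2$.

**Definition 1.** The *clipped vector* of $(\mathbf a,\mathbf b)$ is $\mathbf y=\mathbf b$ if $\|\mathbf b\|_2\le1$. Otherwise it is $\mathbf y=\mathbf y(c)$, where $c>0$ is determined by $\|\mathbf y(c)\|_2=1$.

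In both cases $\mathbf 0\le\mathbf y\le\mathbf b$ and $\|\mathbf y\|_2\le1$.

**Lemma 1.** *Let $N$ be sublinear, with $N(\mathbf v)\le\|\mathbf v\|_2$ for all $\mathbf v$ and $N(\mathbf e_i)\le b_i$ for all $i$. Then $N(\mathbf a)\le\mathbf a^T\mathbf y$.*

*Proof.* If $\|\mathbf b\|_2\le1$, then $N(\mathbf a)\le\sum_i a_ib_i=\mathbf a^T\mathbf y$. Otherwise write

$$
c\,\mathbf a=\mathbf y+\sum_i(ca_i-y_i)\,\mathbf e_i .
$$

Each coefficient $ca_i-y_i$ is nonnegative, and it vanishes unless $b_i=y_i$. Since $\|\mathbf y\|_2=1$,

$$
c\,N(\mathbf a)\;\le\;1+\sum_i(ca_i-y_i)\,y_i\;=\;c\,\mathbf a^T\mathbf y . \tag{1}
$$

Divide by $c$. ∎

## 3 Lower Bounds for MMSE

We now state the theorem of [1] and derive it from Lemma 1. Let $\phi_1,\dots,\phi_m$ be orthonormal functions of $X$. Let $\|\phi\|_2=1$ and $\rho_i=|\mathbb E[\phi(X)\phi_i(X)]|>0$. Replacing $\phi_i$ by $-\phi_i$ where necessary, we may drop the absolute values.

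The residual $\phi-\sum_{i=1}^m\rho_i\phi_i$ is orthogonal to every $\phi_i$ and has norm $\rho_0=(1-\sum_{i=1}^m\rho_i^2)^{1/2}$. If $\rho_0>0$, write the residual as $\rho_0\phi_0$ and put $\mathcal I=\{0,\dots,m\}$. Otherwise put $\mathcal I=[m]$. In either case

$$
\phi=\sum_{i\in\mathcal I}\rho_i\phi_i
$$

is an orthonormal expansion. Given $\lambda_1,\dots,\lambda_m\in[0,1]$, set $\lambda_0=1$, $\boldsymbol\rho=(\rho_i)_{i\in\mathcal I}$ and $\boldsymbol\lambda=(\lambda_i)_{i\in\mathcal I}$.

Finally, define

$$
z(\mathbf a,\mathbf b)\triangleq\max\{\mathbf a^T\mathbf x:\ \|\mathbf x\|_2\le1,\ \mathbf x\le\mathbf b\}, \tag{2}
$$

with $z=0$ for empty vectors. The constant $B$ of [1] is $z(\boldsymbol\rho,\boldsymbol\lambda)$.

**Theorem 1** ([1, Theorem 4]). *In this setting, if $\|T\phi_i\|_2\le\lambda_i$ for $i\in[m]$, then*

$$
\|T\phi\|_2\le z(\boldsymbol\rho,\boldsymbol\lambda)
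\qquad\text{and}\qquad
\mathsf{mmse}(\phi(X)\mid Y)\ge1-z(\boldsymbol\rho,\boldsymbol\lambda)^2 .
$$

*Proof.* The seminorm $N(\mathbf v)=\|T\sum_{i\in\mathcal I}v_i\phi_i\|_2$ satisfies $N(\mathbf v)\le\|\mathbf v\|_2$ and $N(\mathbf e_i)\le\lambda_i$. Let $\mathbf y$ be the clipped vector of $(\boldsymbol\rho,\boldsymbol\lambda)$. It is feasible in (2), so Lemma 1 gives

$$
\|T\phi\|_2=N(\boldsymbol\rho)\le\boldsymbol\rho^T\mathbf y\le z(\boldsymbol\rho,\boldsymbol\lambda).
$$

The MMSE equals $1-\|T\phi\|_2^2$. ∎

The closed form in [1, Lemma 3] is the inner product $\mathbf a^T\mathbf y$ written out.

**Proposition 1.** *Let $\mathbf a\in(0,\infty)^d$ and $\mathbf b\in[0,1]^d$ have clipped vector $\mathbf y$, and order the coordinates so that $r_i=b_i/a_i$ is nondecreasing. Let $k^*$ be the largest $k\in[d]$ with*

$$
r_k^2\sum_{i\ge k}a_i^2\le\Big(1-\sum_{i<k}b_i^2\Big)^+ , \tag{3}
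$$

*or $0$ if there is none. Then*

$$
z(\mathbf a,\mathbf b)=\mathbf a^T\mathbf y=\sum_{i\le k^*}a_ib_i+\sqrt{\Big(\sum_{i>k^*}a_i^2\Big)\Big(1-\sum_{i\le k^*}b_i^2\Big)} . \tag{4}
$$

*Proof.* For any $\mathbf x$ feasible in (2), Lemma 1 applies to $N(\mathbf v)=\mathbf x^T\mathbf v$. Hence $\mathbf y$ attains the maximum.

Condition (3) says that $\|\mathbf y(r_k)\|_2\le1$. (If $\sum_{i<k}b_i^2>1$, then $r_k>0$ and both conditions fail.) When $\|\mathbf b\|_2\le1$, we have $k^*=d$ and $\mathbf y=\mathbf b$, which gives (4).

Otherwise (3) is equivalent to $r_k\le c$. Thus $y_i=b_i$ for $i\le k^*$ and $y_i=ca_i$ for $i>k^*$. With $A=\sum_{i>k^*}a_i^2$, this means

$$
\mathbf a^T\mathbf y=\sum_{i\le k^*}a_ib_i+cA,\qquad c^2A=1-\sum_{i\le k^*}b_i^2 ,
$$

and (4) follows. ∎

**Remark 1.** The case $r_1\ge1$ is listed separately in [1], with value $\|\mathbf a\|_2$. For a unit vector $\mathbf a$, as in Theorem 1, this agrees with (4), because $\mathbf a$ is then feasible in (2). Formula (4) needs no normalization.

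The refinement for orthogonal estimates takes one further step.

**Theorem 2** ([1, Theorem 5]). *Under the hypotheses of Theorem 1, let $0\le t\le m$. Suppose that $T\phi_i$ is orthogonal to $T\phi_j$ for all $i\in[t]$ and $j\in\mathcal I\setminus\{i\}$. Then, with $\mathcal J=\mathcal I\setminus[t]$,*

$$
1-\mathsf{mmse}(\phi(X)\mid Y)=\|T\phi\|_2^2\le\sum_{i=1}^t\rho_i^2\lambda_i^2+z(\boldsymbol\rho^{\mathcal J},\boldsymbol\lambda^{\mathcal J})^2 .
$$

*For $t=m$ the right side is $\rho_0^2+\sum_{i=1}^m\rho_i^2\lambda_i^2$. Equality holds if, in addition, $\rho_0=0$ and $\|T\phi_i\|_2=\lambda_i$ for all $i\in[m]$.*

*Proof.* By Pythagoras' theorem,

$$
\|T\phi\|_2^2=\sum_{i=1}^t\rho_i^2\|T\phi_i\|_2^2+\Big\|T\sum_{j\in\mathcal J}\rho_j\phi_j\Big\|_2^2 .
$$

Bound the last term by Lemma 1, using the previous seminorm on the coordinates in $\mathcal J$. If $t=m$, then either $\mathcal J=\{0\}$ and $z(\rho_0,1)=\rho_0$, or $\mathcal J$ is empty and the last term vanishes. ∎

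The next example shows that Theorem 1 cannot be improved using only $\boldsymbol\rho$ and the upper bounds $\boldsymbol\lambda$.

**Example 1 (Equality for all parameters).** Let $d=|\mathcal I|$ and let $\mathbf y$ be the clipped vector of $(\boldsymbol\rho,\boldsymbol\lambda)$. Choose an orthogonal matrix $\mathbf Q$ with first column $(\mathbf y,\sqrt{1-\|\mathbf y\|_2^2})$. Let $X$ be uniform on $\{-1,1\}^{d+1}$ and let $Y=X_1$.

Take the $\phi_i$, $i\in\mathcal I$, to be the first $d$ coordinates of $\mathbf QX$. They are orthonormal and $T\phi_i=y_iY$, so $\|T\phi_i\|_2\le\lambda_i$. For $\phi=\sum_i\rho_i\phi_i$ we obtain $\|T\phi\|_2=\boldsymbol\rho^T\mathbf y=z(\boldsymbol\rho,\boldsymbol\lambda)$.

## 4 Hiding Predicates

In this section a different choice of $N$ bounds the probability of guessing a bit. An *estimator* is now a $\{-1,1\}$-valued random variable $\hat F$ such that $X\to Y\to\hat F$ is a Markov chain.

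### 4.1 One-Bit Functions

**Corollary 1** (cf. [1, Corollary 1]). *Let $\phi,\phi_1,\dots,\phi_m$ be as at the start of Section 3, with values in $\{-1,1\}$. Suppose that every estimator satisfies $\Pr\{\phi_i(X)\ne\hat F\}\ge\alpha_i$ for $i\in[m]$, where $\alpha_i\in[0,1/2]$. Put $\lambda_i=1-2\alpha_i$. Then every estimator satisfies*

$$
\Pr\{\phi(X)\ne\hat F\}\ge\tfrac12\big(1-z(\boldsymbol\rho,\boldsymbol\lambda)\big).
$$

*Proof.* Changing the sign of $\phi_i$ preserves the hypothesis, since $-\hat F$ is also an estimator. Fix $\hat F$ and consider the linear functional

$$
N(\mathbf v)=\mathbb E\Big[\hat F\sum_{i\in\mathcal I}v_i\phi_i(X)\Big].
$$

Cauchy–Schwarz gives $N(\mathbf v)\le\|\mathbf v\|_2$, which includes the condition for the index $0$. For $i\in[m]$, we have $N(\mathbf e_i)=1-2\Pr\{\phi_i(X)\ne\hat F\}\le\lambda_i$. By Lemma 1,

$$
1-2\Pr\{\phi(X)\ne\hat F\}=N(\boldsymbol\rho)\le z(\boldsymbol\rho,\boldsymbol\lambda). \qquad ∎
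$$

### 4.2 From Symbol Secrecy to Function Secrecy

Let $X^n$ be uniform on $\{-1,1\}^n$ and let $Y$ be its encryption. The dual symbol secrecy of [1] can be written as

$$
\epsilon_t^*=\max_{\mathcal S\subseteq[n],\ 0<|\mathcal S|\le t}\frac{I(X^{\mathcal S};Y)}{|\mathcal S|}.
$$

The absolute symbol secrecy $\mu_0$ is the largest $t/n$ with $\epsilon_t^*=0$, or $0$ if there is none. The parities $\chi_{\mathcal S}=\prod_{i\in\mathcal S}X_i$ form an orthonormal basis of the functions of $X^n$.

**Theorem 3** ([1, Theorem 7], corrected). *For uniform $X^n$, let $\phi=\sum_{\mathcal S}\rho_{\mathcal S}\chi_{\mathcal S}$ have mean zero and values in $\{-1,1\}$. Put*

$$
\alpha(t)=h_b^{-1}\big((1-t\epsilon_t^*)^+\big),\qquad \lambda(t)=1-2\alpha(t).
$$

*Let $\boldsymbol\rho=(|\rho_{\mathcal S}|)$ and $\boldsymbol\lambda=(\lambda(|\mathcal S|))$, indexed by the sets with $\rho_{\mathcal S}\ne0$. Then every estimator satisfies*

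$$
\Pr\{\phi(X^n)\ne\hat F\}\ge\frac12\big(1-z(\boldsymbol\rho,\boldsymbol\lambda)\big)\ge\frac12\Bigg(1-\sqrt{\sum_{|\mathcal S|>n\mu_0}\rho_{\mathcal S}^2}\Bigg).
$$

*Proof.* For $|\mathcal S|=t\ge1$, Fano's inequality and data processing [7, Chapter 2] give

$$
h_b\big(\Pr\{\chi_{\mathcal S}\ne\hat F\}\big)\ge H(\chi_{\mathcal S}\mid Y)\ge1-I(X^{\mathcal S};Y)\ge1-t\epsilon_t^* .
$$

Hence $\Pr\{\chi_{\mathcal S}\ne\hat F\}\ge\alpha(t)$. Corollary 1, with zero residual, gives the first inequality.

If $|\mathcal S|\le n\mu_0$, then $\lambda(|\mathcal S|)=0$, so the clipped vector has $y_{\mathcal S}=0$. Applying Cauchy–Schwarz to $z(\boldsymbol\rho,\boldsymbol\lambda)=\boldsymbol\rho^T\mathbf y$ gives the second inequality. ∎

**Remark 2.** The statement in [1] has $\lambda(t)=\alpha(t)$, an error probability where a correlation is needed. It is false as printed: for $Y=X^n$ it gives $\boldsymbol\lambda=\mathbf 0$ and asserts an error probability of at least $1/2$. The final bound in terms of $\mu_0$ is unchanged by the correction.

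## 5 Discussion

The proof of the main theorem consists of Definition 1, Lemma 1 and the choice of a seminorm. It uses no test functions, adjoint operator or dual program. Sorting and the index $k^*$ enter only when the answer is converted to the notation of [1].

The two proofs are related. In the appendix of [1], the primal point is $\mathbf y$ and the dual point is $-\mathbf y/c$. Both are specified there through $k^*$, so their feasibility and the equality of their values have to be checked. Here $\mathbf y$ is feasible by construction, and the only calculation is the cancellation of $1$ against $\|\mathbf y\|_2^2$ in (1).

Since Lemma 1 needs only sublinearity, it also spares repeating the argument. A seminorm gives the MMSE bound, one linear functional solves (2), and another gives the bound for predicates.

## 6 Conclusions

We proved the MMSE bound of [1] for orthonormal reference functions, with its original hypotheses and constant, by splitting the target function into a clipped part and an excess. The same inequality gave the closed form, the refinement for orthogonal estimates, and the corrected function secrecy guarantee for uniform plaintext bits.

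## Appendix: The Rate List Function

Consider a memoryless source with entropy $H$ on a finite alphabet of size $q\ge2$. A list-source code maps each string of length $n$ to one of $M$ lists, each containing $\ell$ strings. It errs when the source string is absent from its list. Put $R_n=\frac1n\log M$ and $L_n=\frac1n\log_q\ell$.

A pair $(R,L)$ is *achievable* if, for all $\delta,\epsilon>0$ and all large $n$, some code has $R_n<R+\delta$, $|L_n-L|<\delta$ and error probability at most $\epsilon$. Let $R(L)$ be the infimum of $R$ such that $(R,L)$ lies in the closure of the achievable pairs.

**Theorem 4** ([1, Theorem 1]). *For $0\le L\le1$, we have $R(L)=(H-L\log q)^+$.*

The formula in [1] omits the positive part, which is needed when $L>H/\log q$.

*Proof.* Fix $\eta>0$. Let $\mathcal A_n$ be the set of strings with probability between $2^{-n(H+\eta)}$ and $2^{-n(H-\eta)}$. Then $|\mathcal A_n|\le2^{n(H+\eta)}$, and $\Pr\{X^n\in\mathcal A_n\}\to1$ by the weak law of large numbers.

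For achievability, let $\ell=\lceil q^{nL}\rceil$ and cover $\mathcal A_n$ by $M=\lceil2^{n(H+\eta)}/\ell\rceil$ lists of size $\ell$, allowing overlaps. Map each string of $\mathcal A_n$ to a list containing it, and the other strings arbitrarily. The error probability tends to zero, $L_n\to L$, and $R_n\le(H+\eta-L\log q)^++1/n$. Since $\eta$ is arbitrary, $R(L)\le(H-L\log q)^+$.

Conversely, the lists of any code contain at most $M\ell$ strings in total. Its success probability is therefore at most

$$
\Pr\{X^n\notin\mathcal A_n\}+2^{n(R_n+L_n\log q-H+\eta)} .
$$

If $R+L\log q<H$, this tends to zero for sufficiently small $\delta$ and $\eta$. Thus every achievable pair satisfies $R\ge H-L\log q$, as well as $R\ge0$. Both inequalities pass to the closure. ∎
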